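\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Seg}{\operatorname{Seg}}

\begin{document}

\title[Informed Trading without Linearity or Normality]{Informed Trading without Linearity or Normality: Uniqueness of Equilibrium and the Value of Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

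\begin{abstract}
We study a one-period market for one risky asset with a strategic insider, a price-taking uninformed trader and noise traders. Both rational traders have exponential utility, the insider sees the noise demand, and the price schedule is arbitrary. With independent normal shocks, we prove that the linear equilibrium of Anthropelos and Robertson is the only equilibrium, for every signal precision and all risk aversions. For a perfectly informed insider and a bounded payoff, we prove existence and uniqueness whenever payoff and noise have a positive continuous joint density with an exponential tail bound. This carries the theorem of Rochet and Vila over to a risk averse counterparty. Without a density there can be a continuum of equilibria. Finally, we show that the positive value of information found in the normal model can be reversed when the payoff is bounded. Let payoff and noise be independent with positive continuous log-concave densities, on a compact interval and on the line respectively. If the uninformed trader is sufficiently risk averse, the insider is strictly worse off with perfect information than with none. This covers every truncation of the normal payoff to a bounded interval.
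\end{abstract}

\maketitle

\section*{Introduction}

A large informed investor moves prices for two reasons. Her counterparties learn from her order, and they must be paid to carry the other side of it. Models containing both effects are usually solved by assuming normal shocks and conjecturing that price impact is linear.

\cite{AR} use such a model to ask whether a large investor should want better information. Their insider internalizes her price impact and trades with a risk averse price taker and with noise traders. They construct a linear equilibrium and prove that her ex-ante utility increases with the precision of her signal. This fails when she is herself a price taker, so the result suggests that market power is what makes information worth having.

That conclusion concerns one equilibrium under one distribution, and it raises two questions. The first is whether there are other equilibria. Trading here is a signaling game, and such games often have nonlinear and pooling equilibria sustained by prices off the equilibrium path. The second is whether information remains valuable when the payoff is not normal. To pose this question one first needs existence and uniqueness in a model with no closed form solution. We address both questions for a single asset.

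\subsection*{Methodology and Main Contributions}

We keep the traders and preferences of \cite{AR} and drop the linear conjecture. The price schedule need not be monotone, continuous or single valued. Off-path prices are unrestricted, and the insider may randomize.

Theorem \ref{T:normal} shows that in the normal model the linear equilibrium is the only one. The predictions of \cite{AR} for the single-asset price-impact model therefore involve no equilibrium selection.

Theorem \ref{T:bounded} gives existence and uniqueness without normality. It assumes a perfectly informed insider, a bounded payoff, and a positive continuous joint density of payoff and noise with an exponential tail bound. The two shocks may be dependent. Some regularity is needed, as Proposition \ref{P:four} exhibits a four-point distribution with a continuum of equilibria.

Theorem \ref{T:value} shows that the value of information can be negative in this unique equilibrium. Take the normal model and truncate the payoff to any bounded interval. If the uninformed trader is sufficiently risk averse, the insider strictly prefers having no signal to knowing the payoff. The same holds for independent shocks with positive continuous log-concave densities, the payoff on a compact interval and the noise on the line. Without truncation she has the opposite preference for all parameter values.

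The proofs share one tool. Apart from pooling quotes, the insider's types that select a given quote form a line segment. The uninformed trader's posterior on this segment is the prior multiplied by an affine function, which records the curvature of the schedule. Geometric comparisons of schedules thus become likelihood ratio comparisons of posteriors, and these survive the exponential weighting caused by risk aversion.

\subsection*{Connection with the related literature}

The closest earlier result is due to \cite{RV}. They let the insider of \cite{Kyle85} observe the noise, relate this to the demand schedule game of \cite{Kyle89}, and prove existence and uniqueness for compactly supported densities. \cite{KX} extend this to a wide class of square integrable laws by means of martingale optimal transport. Both papers assume risk neutral traders and identify the equilibrium schedule as the minimizer of the insider's expected profit. That characterization is lost when the counterparty is risk averse. We borrow from them the description of a schedule as a monotone curve tangent to the insider's indifference hyperbolas.

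For the risk neutral Gaussian model in which the insider does not see the noise, uniqueness was recently proved by \cite{MT}. \cite{Sub} studies linear equilibria of that model under risk aversion. \cite{BS} consider nonlinear equilibria with risk averse outsiders, in a model where the insider's hedging need takes the place of noise trading. For competitive economies without normality, see \cite{BD}.

Information is known to be harmful in other settings. Examples include competitive markets (\cite{Hirsh}, \cite{GS}) and thin markets in which all rational traders are strategic (\cite{NS}). Theorem \ref{T:value} concerns a lone strategic trader facing a price taker, with Pareto optimal endowments.

Several techniques are adapted from other fields. The change of variables along rays is familiar from Monge's transport problem (\cite{CFM}). Comparing two curves where their distance is extremal is the idea behind geometric maximum principles (\cite{Esch}). Our perturbation and penalization arguments are modeled on the theory of viscosity solutions (\cite{CIL}).

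\subsection*{Structure of the paper}
Section \ref{S:eq} presents the model and the existence and uniqueness results. Section \ref{S:value} treats the value of information, and Section \ref{S:structure} describes the structure shared by all equilibria. Section \ref{S:intuition} discusses the mechanism and the limits of the results. Proofs are in Appendix \ref{A:proofs}.

\section{The Equilibrium}\label{S:eq}

\subsection*{Model and Uncertainty}
There is one period, a riskless numeraire, and a risky asset with payoff $X$. The insider and the uninformed trader have exponential utility with risk aversions $a>0$ and $b>0$. They hold the Pareto optimal endowments $\widehat\Pi/a$ and $\widehat\Pi/b$ of the asset. As in \cite{AR}, we absorb the endowments into the measure $\mathbb Q_0$ whose density with respect to the common prior is proportional to $e^{-\widehat\Pi X}$. \emph{All laws and expectations below are taken under $\mathbb Q_0$.} It equals the prior when the supply is zero.

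Noise traders demand $Z$. The insider observes $Z$ and a forecast $S$, where
\[
X=S+\mathcal E,\qquad \mathcal E\sim \mathcal N(0,\Sigma)\ \text{ independent of }(Z,S),\qquad \Sigma\ge0 .
\]
We call $y=(z,s)$ her \emph{type}. A \emph{quote} is a pair $x=(q,p)$, where $p$ is the price and $q$ is the combined order of the insider and the noise traders. At this quote she buys $q-z$ shares, with certainty equivalent gain
\begin{equation}\label{E:pi}
\pi(y,x)=(q-z)(s-p)-h(q-z)^2,\qquad h:=\tfrac12a\Sigma .
\end{equation}

\subsection*{Price-impact equilibrium}
A \emph{schedule} is a Borel set $\cP\subset\R^2$ of quotes that contains at least one price for every $q\in\R$. The graph of any Borel price impact function is a schedule.

\begin{definition}
An equilibrium is a schedule $\cP$ and a random quote $(Q,P)\in\cP$, with $\mathcal E$ independent of $(Z,S,Q,P)$, such that almost surely
\begin{enumerate}[(i)]
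\item $(Q,P)$ maximizes $\pi((Z,S),\cdot)$ over $\cP$;
\item the trade $-Q$ is optimal for the uninformed trader, who observes $(Q,P)$ and takes the price $P$ as given.
\end{enumerate}
\end{definition}

If the uninformed trader observes only the price, market clearing makes $Q$ a function of $P$, so such equilibria are included. His problem is concave. Under the assumptions below, (ii) is therefore equivalent to the first order condition
\begin{equation}\label{E:foc}
\E\big[(S-c(Q,P))\,e^{bQS}\,\big|\,Q,P\big]=0,\qquad c(q,p):=p-b\Sigma q .
\end{equation}

\subsection*{Normal payoffs}

\begin{assumption}\label{As:N}
$S\sim\mathcal N(0,A)$ and $Z\sim\mathcal N(0,N)$ are independent, with $A,N>0$ and $\Sigma\ge0$.
\end{assumption}

After centering, the model of \cite{AR} with signal precision $p_I>0$ and noise precision $p_N$ has $A=p_I/(1+p_I)$, $\Sigma=1/(1+p_I)$ and $N=1/p_N$. Let $M$ be the unique positive solution of
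\begin{equation}\label{E:M}
M=\mu\Big(\frac1{M+2h}\Big),\qquad \mu(\beta):=b(A+\Sigma)+\frac AN\,\beta(1+b\Sigma\beta).
\end{equation}
The substitution $M=a\Sigma\widehat y$ turns \eqref{E:M} into their cubic equation for $\widehat y$.

\begin{theorem}\label{T:normal}
Under Assumption \ref{As:N} there is exactly one equilibrium. Its schedule is the line $p=Mq$, and almost surely
\[
Q=\frac{S+(M+2h)Z}{2(M+h)} .
\]
\end{theorem}

\subsection*{Bounded payoffs}
Now let the insider know the payoff, so that $S=X$. An affine change of units reduces any compact payoff range to $[0,1]$.

\begin{assumption}\label{As:B}
$\Sigma=0$, and $(Z,X)$ has a continuous, strictly positive density $f$ on $\R\times[0,1]$. There are constants $C_0,\kappa>0$ such that, for all $s,s'\in[0,1]$,
\begin{equation}\label{E:tail}
f(z',s')\le C_0\,e^{-\kappa|z'-z|}f(z,s)\qquad\text{whenever $0\le z\le z'$ or $z'\le z\le0$.}
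\end{equation}
\end{assumption}

This holds, for example, if $X$ has any positive continuous density on $[0,1]$ and $Z$ is independent with a positive log-concave density on $\R$.

\begin{theorem}\label{T:bounded}
Under Assumption \ref{As:B}, there is a nondecreasing function from $\R$ to $[0,1]$ whose graph is an equilibrium schedule. Every equilibrium schedule coincides with this graph except above the jump points of the function. In all equilibria $(Q,P)$ is almost surely the same function of $(Z,X)$. Its law has no atoms, and $P$ reveals $Q$.
\end{theorem}

The variational problem of the risk neutral model determines the insider's payoff on the support of any square integrable law \citep[Theorem 3.2]{KX}. With a risk averse counterparty her payoff can be indeterminate.

\begin{proposition}\label{P:four}
Let $\Sigma=0$. For every $b>0$ there is a law of $(Z,X)$ on four points with a continuum of equilibria. In these equilibria the insider randomizes, and no two of them give her the same interim payoffs.
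\end{proposition}

\section{Indirect Utility}\label{S:value}

Write $\psi(y):=\sup_{x\in\cP}\pi(y,x)$. The insider's ex-ante certainty equivalent exceeds that of her endowment by
\[
V:=-\frac1a\log\E\big[e^{-a\psi(Z,S)}\big].
\]
Suppose instead that she is known to have no signal, and that $X$ and $Z$ are independent. Orders then carry no information, and the schedule is the uninformed trader's inverse supply curve
\[
p_{ns}(q):=\frac{\E[Xe^{bqX}]}{\E[e^{bqX}]} .
\]
Her gain is
\[
V_{ns}:=\sup_{q(\cdot)}\ -\frac1a\log\E\Big[e^{-a(q(Z)-Z)(X-p_{ns}(q(Z)))}\Big].
\]
For normal $X$ this is the no-signal price-impact equilibrium of \cite{AR}. Their Theorem 3.2 states that in the linear equilibrium $V$ is strictly increasing in $p_I$. Theorem \ref{T:normal} removes the restriction to that equilibrium.

\begin{corollary}\label{C:normal}
Under Assumption \ref{As:N} with $A+\Sigma=1$, the equilibrium gain $V$ is uniquely determined and is strictly increasing in $p_I=A/\Sigma\in(0,\infty)$. With perfect information, $V>V_{ns}$ for all $a,b,N>0$.
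\end{corollary}

For a bounded payoff the last inequality can be reversed. Define
\[
\Phi(z,s):=z^+(1-s)+z^-s .
\]
This is the profit from filling noise purchases at the highest possible payoff and noise sales at the lowest. Write $\Phi$ also for $\Phi(Z,X)$, and let $\tE$ denote expectation under the measure with density proportional to $e^{-a\Phi}$.

\begin{theorem}\label{T:value}
Let $\Sigma=0$ and let $X$ and $Z$ be independent. Suppose they have strictly positive, continuous, log-concave densities on $[0,1]$ and on $\R$ respectively. Fix these laws and $a>0$. Then
\[
\liminf_{b\to\infty}\sqrt b\,\big(V_{ns}-V\big)\ \ge\ \big(\sqrt{2\pi}-2\big)\,\tE\Big[\sqrt{\tE[\Phi\,|\,Z]}\Big]\ >0 .
\]
In particular, for all sufficiently large $b$, the insider is strictly worse off with perfect information than with none.
\end{theorem}

\section{Equilibrium Structure}\label{S:structure}

In this section Assumption \ref{As:N} or \ref{As:B} holds, and we fix an equilibrium. Let $\Omega$ be $\R^2$ in the first case and $\R\times(0,1)$ in the second. Let $f$ be the density of $(Z,S)$, extended by zero outside the closure of $\Omega$, and put
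\[
\rho_q(z,s):=e^{bqs}f(z,s).
\]

\subsection*{The schedule is monotone}
In the sheared coordinates $v=s+hz$ and $r=p+hq$, \eqref{E:pi} becomes $\pi=(q-z)(v-r)$. Write $x\le x'$ if $q\le q'$ and $r\le r'$.

\begin{proposition}\label{P:mono}
The schedule $\cP$ is totally ordered. Let $\Gamma$ be the closed curve obtained by filling its vertical gaps. On $\Omega$, the function $\psi+zv$ is finite and convex, $\psi(y)=\max_{x\in\Gamma}\pi(y,x)$, and $\psi$ vanishes exactly on $\Gamma$. The maximizers are locally bounded in $y$ and unique for almost every $y$. Under Assumption \ref{As:B}, prices on $\Gamma$ lie in $[0,1]$, and they tend to $1$ as $q\to\infty$ and to $0$ as $q\to-\infty$.
\end{proposition}

From now on, optimality refers to $\Gamma$. A type above $\Gamma$ is a \emph{buyer}: her optimal quotes have $z<q$ and $v>r$, and hence $s>p$. A type below $\Gamma$ is a \emph{seller}, and the inequalities are reversed. Put $d:=\sqrt\psi$ for buyers, $d:=-\sqrt\psi$ for sellers, and $d:=0$ on $\Gamma$.

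\subsection*{What a quote reveals}
The \emph{cell} $\cC(x)$ of $x\in\Gamma$ is the set of types in $\Omega$ for which $x$ is optimal. Each difference $\pi(\cdot,x)-\pi(\cdot,x')$ with $x'\in\Gamma$ is affine and is nonnegative at the point $x$. Hence the cell is convex and contains the open segment from any of its points to $x$.

Let $y=(\bar z,\bar s)\notin\Gamma$ have optimal quote $x$. The line through $x$ and $y$ is
\[
z=\ell(s):=q-\beta(s-p),\qquad \beta=\frac{q-\bar z}{\bar s-p}\in(0,1/h),
\]
where $1/0=\infty$. Its intersection with $\cC(x)$ is a \emph{ray} $\{(\ell(s),s):s\in I\}$ with \emph{foot} $x$ and \emph{slope} $\beta$. Wherever $\partial_z\psi$ exists (with $s$ held fixed), the envelope theorem gives
\begin{equation}\label{E:env}
-2\,\partial_zd=\frac{1-2h\beta}{\sqrt{\beta(1-h\beta)}} .
\end{equation}
The right side has a strictly negative derivative in $\beta$, so \eqref{E:env} defines $\beta$ as a function of the type. When $\beta(\cdot,\bar s)$ is differentiable at $\bar z$, relative to its domain, set
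\[
J(s):=1-\partial_z\beta(y)\,(s-\bar s),\qquad \cK(y):=\int_I(s-c(x))\,J(s)\,\rho_q(\ell(s),s)\,ds .
\]
Call $x$ an \emph{atom} if $(Q,P)=x$ with positive probability. Call $y\notin\Gamma$ \emph{regular} if it is interior to a ray, $\partial_z\beta(y)$ exists, $J\ge0$ on $I$, and either $\cK(y)=0$ or the foot is an atom.

\begin{proposition}\label{P:rays}\
\begin{enumerate}[(i)]
\item For every $\bar s$, the set of $z$ such that $(z,\bar s)\notin\Gamma$ is interior to a ray but is not regular is Lebesgue null.
\item Almost every type is regular. Almost every quote, under the law of $(Q,P)$, is optimal for a regular type with $\cK\le0$.
\item If $x$ is an atom, then either $\Sigma q>0$ and $\cC(x)\subset\{z\ge q,\ v\le r\}$, or $\Sigma q<0$ and $\cC(x)\subset\{z\le q,\ v\ge r\}$. In particular, there are no atoms when $\Sigma=0$.
\end{enumerate}
\end{proposition}

\section{Intuition and model's predictions}\label{S:intuition}

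The following is an informal account of Theorem \ref{T:value}. Suppose the noise traders buy and $b$ is large. The insider supplies most of their demand and leaves a small short position $q$ to the uninformed trader. He fears the highest payoffs, so the price is close to $1$. Without a signal he has a nearly flat belief about $t=1-X$ near $t=0$. He weights it by $e^{-bqt}$, and the resulting discount $1-p$ is about $1/(bq)$.

An informed insider with very good news does not sell, and so she rarely generates this quote. The factor $J$ in the posterior is then close to a multiple of $t$. The quote itself reassures the uninformed trader about the outcomes he fears most, and the discount doubles to about $2/(bq)$. The insider can now adapt her order to $X$, but under log-concavity this gain is smaller than the loss from the worse schedule. A normal payoff has no upper endpoint, and in its equilibrium $J$ is constant.

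Thus market power alone does not make information valuable. The sign also depends on the tails of the payoff. As in \cite{AR}, the comparison assumes that the market knows whether the insider is informed.

Our results concern one asset. Theorem \ref{T:bounded} does not cover noisy signals or unbounded non-normal payoffs, and Theorem \ref{T:value} gives no explicit threshold for $b$.

\appendix

\section{Proofs}\label{A:proofs}

The \emph{mean} of a nonnegative weight on $\R$ is the mean of the probability density proportional to it. We often use the likelihood ratio comparison:
\begin{itemize}
\item[(LR)] If $w_2(s)w_1(s')\ge w_1(s)w_2(s')$ for almost all $s<s'$, and in particular if $w_2/w_1$ is nonincreasing, then the mean of $w_2$ is at most that of $w_1$. The inequality is strict if $w_2/w_1$ is strictly decreasing.
\end{itemize}

\subsection{Proofs from Section \ref{S:structure}}

\begin{proof}[Proof of Proposition \ref{P:mono}]
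The function $\psi+zv=\sup_{\cP}(qv+rz-qr)$ is convex in $(z,v)$. It is finite almost everywhere on $\Omega$, and hence everywhere on $\Omega$. Also $\psi\ge0$, since $q=z$ is available. An optimal quote gives the subgradient $(r,q)$, so it is unique at points of differentiability. If $\psi(y)=0$ at such a point, then $\nabla\psi(y)=0$, which forces $x=y$. Thus, almost surely, the type and the quote are in one of three positions:
\[
y=x,\qquad\text{or}\quad z<q,\ v>r,\ s>p,\qquad\text{or}\quad z>q,\ v<r,\ s<p .
\]
Choose $\cO\subset\cP$ of full measure under the law of $(Q,P)$ with the following property. For each $x\in\cO$, the conditional law of the type satisfies \eqref{E:foc} and is carried by types in these positions for which $x$ is optimal. Finite convex functions that agree almost everywhere are equal. Therefore
\begin{equation}\label{E:onpath}
\psi=\sup_{x\in\cO}\pi(\cdot,x)\quad\text{on }\Omega,
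\end{equation}
and the same holds for any subset of $\cO$ of full measure.

Suppose $x,x'\in\cO$ have $q'<q$ and $r'>r$. If $q\ge0$, then $c(x)\le p$. By \eqref{E:foc}, $x$ is then optimal for a type with $s\le p$, and this type has $z\ge q$ and $v\le r$. She strictly prefers $x'$, a contradiction. If $q<0$, then $q'<0$ and the symmetric argument applies to $x'$. So $\cO$ is totally ordered.

Under Assumption \ref{As:B}, prices in $\cO$ lie in $[0,1]$, so $\psi(\cdot,\frac12)$ is $\frac12$-Lipschitz by \eqref{E:onpath}. Since it dominates $(q-z)(\frac12-p)$ for each $(q,p)\in\cP$, all prices in $\cP$ lie in $[0,1]$.

Let $v$ be a level occurring in $\Omega$. Finiteness of $\psi$ at slightly higher and lower levels shows that
\begin{equation}\label{E:bdd}
\sup\{q:x\in\cP,\ r\le v\}<\infty,\qquad \inf\{q:x\in\cP,\ r\ge v\}>-\infty .
\end{equation}
Hence there is a real $z$ between $\sup\{q:x\in\cO,\ r<v\}$ and $\inf\{q:x\in\cO,\ r>v\}$. By \eqref{E:onpath}, $\psi$ vanishes at $(z,v)$. If $x,x'\in\cP$ had $q'<q$ and $r<v<r'$, then one of them would give a positive payoff at $(z,v)$. So $\cP$ is totally ordered.

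Consequently $\Gamma$ is, in sheared coordinates, the completed graph of a nondecreasing function on $\R$. It is Lebesgue null and is a maximal totally ordered set. The payoff is continuous in $x$ and affine on vertical segments, so the suprema over $\Gamma$ and $\cP$ agree. Maximality shows that $\psi$ vanishes exactly on $\Gamma$. Finally, \eqref{E:bdd} gives attainment, local boundedness of the maximizers, and the limits of the price.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:rays}]
\emph{Rays do not cross.} Let $y\ne x$ be interior to a ray with foot $x$, and let $x'$ also be optimal for $y$. The affine function $\pi(\cdot,x)-\pi(\cdot,x')$ is nonnegative on the ray and vanishes at $y$, so it vanishes on the whole line. Its value at $x$ and its derivative along the line give
\[
(q'-q)(r'-r)=0,\qquad \beta(r'-r)=(1-h\beta)(q'-q).
\]
Hence $x'=x$, and so $\psi$ is differentiable at $y$. Two distinct rays can therefore share an interior point only if it is their common foot $x$. In that case $\cC(x)$ would contain a neighborhood of $x$. This is impossible, since $\pi(\cdot,x)$ takes negative values there.

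\emph{Change of variables.} Fix $\bar s$ and rationals $s_1<\bar s<s_2$. Let $E=E(\bar s,s_1,s_2)$ be the set of $z$ such that $(z,\bar s)\notin\Gamma$ lies on a ray whose interval $I(z)$ contains $[s_1,s_2]$. Write $\beta(z)=\beta(z,\bar s)$. Since rays do not cross,
\begin{equation}\label{E:nocross}
(z'-z)-(\beta(z')-\beta(z))(s-\bar s)\ge0\qquad\text{for $z<z'$ in $E$ and $s\in[s_1,s_2]$.}
\end{equation}
So $\beta$ is Lipschitz on $E$. The function $\psi(z,\bar s)+hz^2$ is convex in $z$, so by \eqref{E:env} the derivative $\partial_z\beta$ exists almost everywhere on $E$. Let $z'\to z$ in \eqref{E:nocross} and vary the rationals $s_1,s_2$. This shows that $J\ge0$ on $I(z)$ for almost every $z\in E$.

The map $(z,s)\mapsto(z-\beta(z)(s-\bar s),s)$ is locally Lipschitz on $E\times\R$, with Jacobian $J$. It is injective on the set where $s$ is interior to $I(z)$. The endpoints of these rays are the image of at most two graphs, so they form a null set. By the area formula, on the event that the type lies on one of these rays, the coordinates $(z,s)$ have density $J(s)f(\ell(s),s)1_{I(z)}(s)$. Countably many such families, with $\bar s$ rational, contain all rays. In particular almost every type is interior to a ray.

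\emph{Conditioning.} If the foot of a ray is not an atom, its cell has empty interior and so equals the ray. Away from atoms, conditioning on the quote is thus the same as conditioning on $z\in E$. Then \eqref{E:foc} says that $\cK=0$ for almost every such $z$. This proves (i), and by Fubini's theorem almost every type is regular. At an atom, \eqref{E:foc} says that an integral of $\cK$ over the rays of the cell vanishes, so some regular type in the cell has $\cK\le0$. This proves (ii).

The cell of an atom is convex with nonempty interior, and $(q-z)(v-r)\ge0$ on it. It therefore lies in one of the two quadrants in (iii). In the first, $s<p$ almost everywhere, so \eqref{E:foc} requires $c(x)<p$, that is, $\Sigma q>0$. The second case is symmetric.
\end{proof}

\subsection{Proofs from Section \ref{S:eq}: normal payoffs}

Let Assumption \ref{As:N} hold. Put $\beta_*:=1/(M+2h)$, so that $\mu(\beta_*)=M$. Fix a quote $x$ and write $c=c(x)$. Along any line $z=\zeta-\beta(s-c)$, the weight $\rho_q$ is proportional to $\exp(-\lambda u-u^2/2\sigma^2)$, where $u=s-c$ and
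\begin{equation}\label{E:lambda}
\lambda=\frac cA-bq-\frac{\beta\zeta}N,\qquad\frac1{\sigma^2}=\frac1A+\frac{\beta^2}N .
\end{equation}
If the line passes through $x$, then
\begin{equation}\label{E:lambda2}
\zeta=q(1+b\Sigma\beta),\qquad A\lambda=p-q\mu(\beta).
\end{equation}

\begin{lemma}\label{L:gauss}
Let $G>2\sigma$ and $\lambda\ge2/G$. Let $j\ge0$ be nonincreasing on $(-G,\infty)$. If the weight $(G+u)j(u)e^{-\lambda u-u^2/2\sigma^2}$ on $(-G,\infty)$ has finite positive mass, then its mean is negative.
\end{lemma}

\begin{proof}
By (LR) we may take $j=1$ and $\lambda=2/G$. Since $u(G+u)>0$ for $u<-G$, the first moment is at most the corresponding integral over $\R$. That integral is a positive multiple of $4\sigma^2/G^2-1<0$.
\end{proof}

The next lemma controls pooling. For $\beta\ge0$ and $T\in[0,\infty]$, let
\[
\Seg(x,\beta,T):=\{(q+\beta t,\,p-t):0\le t<T\}.
\]
We call $t$ the \emph{depth} of a point. Let $m(x,\beta,T)$ be the mean of the weight $t\,\rho_q(q+\beta t,p-t)$ on $(0,T)$, with $m=0$ when $T=0$. The function $m$ is jointly continuous, including at $T=\infty$. The logarithmic derivative of the weight is
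\[
\frac1t-bq+\frac{p-t}A-\frac{\beta(q+\beta t)}N .
\]
So for $q\ge0$, (LR) shows that $m$ is strictly decreasing in $\beta$ when $T>0$, nonincreasing in $q$, and nondecreasing in $p$ and $T$.

\begin{lemma}\label{L:atom}
Let $x_0$ be an atom with $q_0>0$. There are $\beta_2\in[0,1/h]$ and $T_2\in(0,\infty]$ such that
\[
\Seg(x_0,\beta_2,T_2)\subset\cC(x_0)\subset\bigcup_{0\le\beta\le\beta_2}\Seg(x_0,\beta,\infty),\qquad m(x_0,\beta_2,T_2)\ge b\Sigma q_0 .
\]
\end{lemma}

\begin{proof}
By Proposition \ref{P:rays}(iii), $\Sigma>0$ and $h>0$. Shrink $\cO$ so that each of its points is optimal for a regular type with $\cK\le0$. For $x\in\cO$ with $q>0$, the weight $J\rho_q$ on this type's ray has mean depth at least $b\Sigma q>0$. Discard the part of negative depth. As $J$ is affine and nonnegative at depth $0$, the ratio $J/t$ is nonincreasing in $t>0$. So (LR) gives $\beta\in(0,1/h)$ and $T>0$ with
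\begin{equation}\label{E:seg}
\Seg(x,\beta,T)\subset\cC(x),\qquad m(x,\beta,T)\ge b\Sigma q .
\end{equation}

Let $x_1\in\Gamma$ be the infimum of the points of $\cO$ strictly greater than $x_0$. Such points exist, and we cannot have both $q_1>q_0$ and $r_1>r_0$. Otherwise \eqref{E:onpath} would make $\psi$ vanish on an open set. If $q_1=q_0$ and $r_1>r_0$, the sellers in $\cC(x_0)$ would strictly prefer $x_1$. Hence $r_1=r_0$.

Take $x^n\in\cO$ with $x^n>x_0$ and $x^n\to x_1$. Along a subsequence, the pairs $(\beta^n,T^n)$ from \eqref{E:seg} converge to some $(\beta_2,T_2)$. Then \eqref{E:seg} holds for $(x_1,\beta_2,T_2)$, and in particular $T_2>0$. Since $q_0\le q_1$ and $p_0\ge p_1$, we get $m(x_0,\beta_2,T_2)\ge b\Sigma q_0$. It remains to prove the inclusions.

Suppose $q_1>q_0$. On $\Seg(x_1,\beta_2,T_2)$ we have
\[
0\ge\pi(\cdot,x_0)-\pi(\cdot,x_1)=(q_1-q_0)(r_0-v).
\]
So $v=r_0$ there, $\beta_2=1/h$, and the segment lies in $\Gamma$. Then $\Seg(x_0,1/h,T_2)$ lies in the same flat piece of $\Gamma$, where $\psi=0=\pi(\cdot,x_0)$. This is the first inclusion. The second is Proposition \ref{P:rays}(iii).

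Suppose $x_1=x_0$. The first inclusion is already proved. If the second fails, $\cC(x_0)$ contains a type $(z,s)$ of slope greater than $\beta_2$ and depth in $(0,T_2)$. For large $n$, $\Seg(x^n,\beta^n,T^n)$ contains a type $(z^n,s)$ with $z^n<z$. Adding the optimality inequalities of these two types gives
\[
(z-z^n)\big(r_0-r^n+h(q_0-q^n)\big)\ge0,
\]
which contradicts $x^n>x_0$.
\end{proof}

We now test the schedule against sellers with very bad news.

\begin{lemma}\label{L:far}
Fix an equilibrium and $\delta>0$. The following holds for all large $R$. Let $y=(\bar z,-R)$ be a regular seller with quote $x$ and slope $\beta$, and suppose that
\[
0\le\bar z\le2\beta_*R,\qquad\psi(y)\ge\frac{R^2}{4(M+h)},\qquad p-Mq\ge\delta .
\]
Then $p-q\mu(\beta)<\delta$.
\end{lemma}

\begin{proof}
Suppose $p-q\mu(\beta)\ge\delta$. Then $\lambda\ge\delta/A$ on the ray of $y$. Put
\[
T:=p+R>0,\qquad G:=c+R=T-b\Sigma q,\qquad G_0:=\max\{4A/\delta,\,3\sqrt A\},
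\]
and take $R\ge G_0$. If $q\ge0$, then $c\ge(M-b\Sigma)q\ge0$, so $G\ge R$. If $q<0$, then $G\ge T$. In both cases $G>0$, so types with $s<-R$ contribute negatively to \eqref{E:foc}.

\emph{Case 1: $x$ is not an atom.} On $s>-R$, the function $J(s)1_I(s)/(s+R)$ is nonincreasing. If $G>2\sigma$ and $\lambda\ge2/G$, Lemma \ref{L:gauss} gives $\cK(y)<0$, a contradiction. These two conditions hold when $G\ge G_0$.

If $G<G_0$, then $q<0$ and $T<G_0$. The amount sold, $\theta:=\bar z-q=\beta T$, is then at least $\psi(y)/G_0$, which is of order $R^2$ or more. For large $R$ we get $-q\ge\theta/2$ and $\sigma\le T\sqrt N/\theta<G/2$. Using $p>-R$ and $\mu(\beta)\ge A\beta/N$ in \eqref{E:lambda2}, we also get
\[
\lambda G\ge\lambda T\ge\frac{\theta^2}{2N}-\frac{RG_0}A\ge2 .
\]
So the two conditions hold in this case too.

\emph{Case 2: $x$ is an atom.} Then $q,\Sigma,h>0$ and $G\ge R$. The line of $y$'s ray splits $\cC(x)$ into a left part, $z<\ell(s)$, and a right part, $z>\ell(s)$. We show that $(s-c)\rho_q$ has a negative integral over each part that has positive area. This contradicts \eqref{E:foc}.

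\emph{The left part.} Slice the portion with $s>-R$ by the lines $z=\bar z-\beta'(s+R)$ through $y$, with $\beta'>\beta$. The area element is $(s+R)\,ds\,d\beta'$, and by convexity each slice is a segment starting at $y$. In \eqref{E:lambda} the slice has $\zeta'=\bar z-\beta'G$, while the ray has $\zeta=\bar z-\beta G$. If $\beta G\ge\bar z/2$, then $\beta'\zeta'\le\beta\zeta$. Otherwise $\beta<\bar z/2G\le\beta_*$ and $\zeta>\bar z/2$, so
\[
\beta'\zeta'\le\frac{\bar z^2}{4G}\le\beta_*\zeta\le\beta_*q(1+b\Sigma\beta_*).
\]
In either case the slice has $A\lambda'\ge\min\{p-q\mu(\beta),\,p-Mq\}\ge\delta$. Lemma \ref{L:gauss} applies to every nondegenerate slice.

\emph{The right part.} Take $\beta_2,T_2$ from Lemma \ref{L:atom}. We may assume $\beta<\beta_2$. Slice by the rays from $x$ with slopes $\beta'\in(\beta,\beta_2)$. The area element is $t\,dt\,d\beta'$, and by convexity each slice reaches depth at least $\min\{T,T_2\}$. If $T_2\le T$, each slice has mean depth greater than $m(x,\beta_2,T_2)\ge b\Sigma q$, and we are done.

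Let $T_2>T$. The portion of the right part with $s>-R$ is then the full sector $\beta<\beta'<\beta_2$, $0<t<T$. Put $\bar q:=2A/(h\delta)$.

If $q\ge\bar q$, integrate over $z$ first. The weight at depth $t$ is $\rho_q(\ell(s),s)H(t)$, where
\[
H(t)=\int_0^{(\beta_2-\beta)t}\exp\Big(-\frac{(q+\beta t)\xi}N-\frac{\xi^2}{2N}\Big)d\xi .
\]
By (LR), the mean of $\xi$ under this integrand is at most $N/q$. Hence $H'\ge-(\beta/q)H$. So $H$, extended by zero for $s\ge p$, equals $e^{\beta s/q}$ times a nonincreasing function of $s$. Since $\lambda-\beta/q\ge\delta/2A\ge2/G$, Lemma \ref{L:gauss} applies.

If $q\le\bar q$, we use compactness. Define
\[
\cI(x,\beta',T):=\int_0^T(b\Sigma q-t)\,t\,\rho_q(q+\beta't,p-t)\,dt,
\]
and let $\bar\cI(x,\beta,\beta_2,T)$ be its average over $\beta'\in[\beta,\beta_2]$. The integral over the sector is $(\beta_2-\beta)\bar\cI$. Our triple $(x,\beta,\beta_2)$ lies in the set defined by
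\[
x\in\Gamma,\quad 0\le q\le\bar q,\quad 0\le\beta\le\beta_2\le1/h,\quad p-q\mu(\beta)\ge\delta,\quad m(x,\beta_2,\infty)\ge b\Sigma q .
\]
This set is compact and does not depend on $R$. On it, $\cI(x,\beta',\infty)\le0$ for all $\beta'\in[\beta,\beta_2]$, by monotonicity of $m$. Moreover $\cI(x,\beta,\infty)<0$. Indeed, along that line $\rho_q$ is a normal weight with mean $c-\lambda\sigma^2<c$, and the factor $(p-s)^+$ is nonincreasing. So $\bar\cI(\cdot,\infty)$ is continuous and strictly negative on the compact set. It is the uniform limit of $\bar\cI(\cdot,T)$ as $T\to\infty$. Since $T\ge R$, the integral over the sector is negative for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:normal}]
Against the line $p=Mq$, the insider's unique optimum is the stated $Q$. The cells are parallel lines of slope $\beta_*$, and \eqref{E:lambda2} gives $\lambda=0$, which is \eqref{E:foc}. So this is an equilibrium.

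Now take any equilibrium, and suppose some $x_0\in\Gamma$ has $p_0-Mq_0=2\delta>0$. Choose a large $R$ such that $(z,-R)$ is regular for almost every $z$. Define
\[
U(z):=-2\sqrt{M+h}\;d(z,-R)-R-Mz,\qquad 0\le z\le2\beta_*R .
\]
The point $z_0=q_0+\beta_*(p_0+R)$ lies in this interval. The type $(z_0,-R)$ is a seller and earns $(M+h)(z_0-q_0)^2$ at $x_0$. This gives $U(z_0)\ge2\delta$.

If $U(z)>0$, then $(z,-R)$ is a seller with $\psi\ge R^2/4(M+h)$. At her optimal quote, the arithmetic-geometric mean inequality gives
\[
2\sqrt{(M+h)\psi}\le(M+h)(z-q)+\big(p+R-h(z-q)\big),
\]
that is, $U(z)\le p-Mq$. Let $\hat z$ maximize $U$. Near $\hat z$ we have $U>3\delta/2$, so Lemma \ref{L:far} yields
\begin{equation}\label{E:key}
q\,\big(\mu(\beta)-\mu(\beta_*)\big)>\delta/2\qquad\text{for almost every $z$ near $\hat z$.}
\end{equation}
Near $\hat z$, the order $q$ is bounded and $U$ is semiconvex. By \eqref{E:env}, $U'$ is a strictly decreasing function of $\beta$ that vanishes at $\beta_*$. Recall also that $\mu$ is increasing.

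If $\hat z$ is interior, semiconvexity gives $U'(z)\to0$ as $z\to\hat z$. Then $\beta\to\beta_*$, contradicting \eqref{E:key}.

If $\hat z=0$, all optimal quotes of the seller $(0,-R)$ have $q<0$, and so do those of nearby types. By \eqref{E:key}, $\beta<\beta_*$ and $U'>0$ almost everywhere near $0$. This contradicts maximality.

If $\hat z=2\beta_*R$, there are points $z\to\hat z$ at which \eqref{E:key} holds and $U'\ge0$. At these points $\beta\le\beta_*$, and so $q<0$. From $p+R=(z-q)/\beta\ge(M+2h)(z-q)$ we get
\[
r=p+hq\ge(M+2h)z-R\to R .
\]
But $r$ is bounded above on $\Gamma\cap\{q<0\}$, so this is impossible for large $R$.

Hence $p\le Mq$ on $\Gamma$. The model is invariant under changing the signs of $z,s,q,p$, so also $p\ge Mq$. Since $\cP$ contains a price for every $q$, it is the whole line.
\end{proof}

\subsection{Proofs from Section \ref{S:eq}: bounded payoffs}

Here $h=0$ and $c(x)=p$. The reflection $(z,s)\mapsto(-z,1-s)$ preserves Assumption \ref{As:B} and exchanges buyers and sellers.

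\begin{lemma}\label{L:bounds}
Under Assumption \ref{As:B}, every equilibrium has the following properties. The constants do not depend on $b$.
\begin{enumerate}[(i)]
\item Along $\Gamma$, $q(1-p)\to0$ as $q\to\infty$, and $qp\to0$ as $q\to-\infty$.
\item For each $K>0$ there are $\eta_K,C_K>0$ such that every regular seller with $z\le K$ and $q\le0$ satisfies $\psi(z,s)\le(1-\eta_K)z^+(1-s)+C_K/b$.
\item For some $C$, we have $\psi(0,s)\le C/b$ and $\psi\le\Phi+C/b$ on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=(z,s)$ be regular with quote $x$, and parametrize its line by $y_w=y+w(x-y)$. There are no atoms, so $\int(1-w)J\rho_q(y_w)\,dw=0$ over the ray. The ray thus extends beyond $w=1$, and the value $J_1$ of $J$ at $w=1$ is positive. Since $J$ is affine and positive at $w=0$, we have $J\ge wJ_1$ on $[0,1]$ and $J\le wJ_1$ for $w\ge1$. Dropping the part $w<0$ gives
\begin{equation}\label{E:cone}
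\int_0^1(1-w)w\,\rho_q(y_w)\,dw\le\int_1^\infty(w-1)w\,\rho_q(y_w)\,dw .
\end{equation}

(i) Let $y$ be a buyer with $z\ge0$, and put $\theta=q-z$. By \eqref{E:tail}, $\rho_q(y_w)\ge\rho_q(x)/C_0$ for $0\le w\le1$, and $\rho_q(y_w)\le C_0e^{-\kappa\theta(w-1)}\rho_q(x)$ for $w\ge1$. So \eqref{E:cone} bounds $\theta$ by a constant $C$. Hence $\psi(z,s)\le C(1-p_z)$, where $p_z$ is the lowest price on $\Gamma$ above $z$. By continuity this bound extends to every buyer with $z>0$. Now let $(q,p)\in\Gamma$ with $q>0$ and $p<1$. Taking $z=q/2$ and $s\uparrow1$ gives
\[
q(1-p)\le2C(1-p_{q/2}),
\]
which tends to $0$. The other limit follows by reflection.

(ii) Put $\Lambda=b|q|(p-s)$ and $\bar w=(1-s)/(p-s)$. For $0\le w\le1$, the ratio $f(y_w)/f(x)$ is bounded below by a positive constant depending on $K$. This follows from \eqref{E:tail} when $y_w$ has nonpositive first coordinate. Otherwise it follows from the boundedness of $f$ and its positivity on $[0,K]\times[0,1]$. For $w\ge1$ the ratio is at most $C_0$, and it vanishes for $w>\bar w$. So \eqref{E:cone} bounds
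\[
\int_1^{\bar w}(w-1)w\,e^{-\Lambda(w-1)}dw
\]
below by a positive constant. It follows that $\Lambda\le C_K$ and $1/\bar w\le1-\eta_K$. Since $\psi=z(p-s)+\Lambda/b$, this proves (ii).

(iii) If $(0,s)$ is a seller, approximate it by regular sellers with $z<0$. These have $q<0$, so (ii) applies. If $(0,s)$ is a buyer, reflect. Finally,
\[
\pi(y,x)=q(s-p)+z(p-s)\le\psi(0,s)+\Phi(z,s).\qedhere
\]
\end{proof}

For points of the plane, write $(q,p)\prec(q',p')$ if $q'<q$ and $p'>p$. In that case put
\[
L\big((q,p),(q',p')\big):=\sqrt{(q-q')(p'-p)} .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{E:rev}
L(x,x'')\ge L(x,x')+L(x',x'')\qquad\text{for }x\prec x'\prec x'',
\end{equation}
with equality for collinear points. For a buyer, $d(y)$ is the maximum of $L(x,y)$ over $x\in\Gamma$ with $x\prec y$. For a seller, $-d(y)$ is the maximum of $L(y,x)$ over $x\in\Gamma$ with $y\prec x$.

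\begin{proof}[Proof of Theorem \ref{T:bounded}]
\emph{Step 1: existence.} Restrict orders to the grid $\{i/n:|i|\le n^2\}$. Given prices $p_q\in[0,1]$ on the grid, let type $y$ choose $q$ with probability proportional to $\exp(n\pi(y,(q,p_q)))$. Replace each $p_q$ by
\[
\E[Xe^{bqX};Q=q]\,/\,\E[e^{bqX};Q=q].
\]
This continuous map of a cube has a fixed point. It yields a finite set $\cP_n$ of quotes and a random quote $(Q_n,P_n)$ satisfying \eqref{E:foc}. Let $\pi_n$ be the realized payoff and $\psi_n$ the best payoff on $\cP_n$. The entropy bound for exponential weights gives
\[
\E[\psi_n-\pi_n]\le n^{-1}\log(2n^2+1)\to0 .
\]
By \eqref{E:foc} and (LR), $\E[Q_n(X-P_n)]\le0$, so $\E\pi_n\le\E|Z|$. Also $\psi_n\ge-|Z|$, by choosing $q=0$. Hence $\psi_n$ and $\pi_n$ are bounded in $L^1$.

Fix $\eta\in(0,\frac12)$. For $K$ large, and uniformly in $n$, all grid prices at orders $q>K$ exceed $1-\eta$. Otherwise $\psi_n\ge(K-1)\eta/2$ on the event $\{|Z|\le1,\ X>1-\eta/2\}$, contradicting the $L^1$ bound. Therefore
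\[
\{Q_n>K\}\subset\{Z>K/2\}\cup\{X>1-2\eta\}\cup\{\pi_n\le-K\eta/2\}.
\]
Together with the reflected bound, this shows that $(Q_n)$ is tight.

Along a subsequence, $(Z,X,Q_n,P_n)$ converges in law to some $(Z,X,Q,P)$, and $\cP_n$ converges in the sense of Kuratowski to a closed set $\cP$. This set contains a price for every $q$. By Skorokhod's representation and a further subsequence, we may assume that the convergence of the random vectors, and $\psi_n-\pi_n\to0$, hold almost surely. Then $(Q,P)\in\cP$. It is optimal because every point of $\cP$ is a limit of points of $\cP_n$. Testing \eqref{E:foc} against continuous compactly supported functions of the quote shows that it passes to the limit. So we have an equilibrium.

\emph{Step 2: the largest gap between two equilibria.} Suppose two equilibria have curves $\Gamma_1\ne\Gamma_2$. Both are maximal totally ordered sets. So, after relabeling, some point of $\Gamma_1$ is $\prec$ some point of $\Gamma_2$.

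For $k>0$ and $\eta\in\R$, let $g(z,s)=(kz+\eta,s)$. This map multiplies $\pi$ by $k$. It therefore sends the cells and rays of $\Gamma_1$ to those of $g\Gamma_1$, and it leaves $J$ unchanged. Define
\[
L_g:=\sup\{L(x_1,x_2):x_1\in g\Gamma_1,\ x_2\in\Gamma_2,\ x_1\prec x_2\}.
\]
For $g$ near the identity, $L_g$ is bounded below by a positive constant. Moreover
\[
L(x_1,x_2)^2\le2\max\{q_1^+(1-p_1),\ q_2^-p_2\}.
\]
By Lemma \ref{L:bounds}(i), the supremum is attained, and the maximizers $(x_1,x_2)$ stay in a fixed compact set. In particular $p_2-p_1$ is bounded below by a positive constant, uniformly for $g$ near the identity.

Let $z=\ell(s)$ be the line through a maximizing pair. By \eqref{E:rev}, the open segment from $x_1$ to $x_2$ lies on a ray of $g\Gamma_1$ with foot $x_1$, and on a ray of $\Gamma_2$ with foot $x_2$. Let $I_1$ and $I_2$ be their intervals. Pick rationals $s_1<\bar s<s_2$ in $(p_1,p_2)$. Put $z_2=\ell(\bar s)$ and $(z_1,\bar s)=g^{-1}(z_2,\bar s)$.

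\emph{Step 3: for almost every $g$, each $(z_i,\bar s)$ is regular in equilibrium $i$.} Let $E_i=E(\bar s,s_1,s_2)$ and $\beta_i$ be the set and the slope function of equilibrium $i$, as in the proof of Proposition \ref{P:rays}. Then $z_i\in E_i$, and
\[
k=\beta_2(z_2)/\beta_1(z_1),\qquad\eta=z_2-kz_1 .
\]
These formulas define a locally Lipschitz map from $E_1\times E_2$ to $\R^2$. By Proposition \ref{P:rays}(i), the pairs with a nonregular entry form a null set, and so their image is null. We discard the union of these images over all rational triples. Fix any remaining $g$ near the identity.

\emph{Step 4: the two posteriors are ordered.} Let $d_1$ and $d_2$ be the functions $d$ of $g\Gamma_1$ and $\Gamma_2$. By \eqref{E:rev}, $d_1-d_2\le L_g$ near $(z_2,\bar s)$, with equality at that point. By \eqref{E:env}, $\partial_zd_i=-1/(2\sqrt\beta)$, where $\beta$ is the slope function of the respective curve. Both curves have the same slope at $(z_2,\bar s)$, and by regularity
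\[
\partial_z^2d_i=-\frac{J_i'}{4\beta^{3/2}}
\]
there. The second order condition at the maximum gives $J_1'\ge J_2'$. Since $J_1(\bar s)=J_2(\bar s)=1$, it follows that
\[
J_2(s)J_1(s')\ge J_1(s)J_2(s')\qquad\text{for } s<s'.
\]

Next we show that $\sup I_2\le\sup I_1$. Let $y$ lie on the second ray with $x_2\prec y$, and let $x'\in g\Gamma_1$ satisfy $x'\prec y$. The line through $x'$ and $y$ meets $\Gamma_2$ at a point $x''\prec y$. Either $x'\prec x''$, or $x'$ lies between $x''$ and $y$. In both cases
\[
L(x',y)\le L_g+L(x'',y)\le L_g+L(x_2,y)=L(x_1,y).
\]
So $y$ lies on the first ray. The symmetric argument gives $\inf I_2\le\inf I_1$. Hence the weights $w_i:=J_i1_{I_i}$ satisfy the hypothesis of (LR).

\emph{Step 5: conclusion.} There are no atoms, so $p_2$ is the mean of the weight $w_2(s)\rho_{q_2}(\ell(s),s)$. Since $q_2<q_1$, Step 4 shows that $p_2$ is at most the mean of $w_1(s)\rho_{q_1}(\ell(s),s)$. In the first equilibrium, $p_1$ is the mean of
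\[
w_1(s)\,\rho_{(q_1-\eta)/k}\big((\ell(s)-\eta)/k,\ s\big).
\]
Let $g$ tend to the identity. The lines $\ell$ and the orders $q_1$ stay in compact sets, so the ratio of the last two weights tends to $1$ uniformly. Hence $p_2\le p_1+o(1)$, which contradicts Step 2.

Thus all equilibria have the same curve $\Gamma$. By Proposition \ref{P:mono}, they almost surely have the same quote. On a vertical or horizontal segment of $\Gamma$, a type outside $\Gamma$ can choose only an endpoint. There are countably many maximal such segments and there are no atoms, so almost surely none is used. It follows that $P$ reveals $Q$. It also follows that any function whose graph lies in $\Gamma$ gives an equilibrium schedule.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:four}]
Take the types $y_1=(0,-3)$, $y_2=(3,0)$, $\hat y_1=(-1,1)$ and $\hat y_2=(-2,2)$. Write $y_j=(z_j,s_j)$ and $\hat y_i=(\hat z_i,\hat s_i)$. Then $L(y_j,\hat y_i)=L_i$ for both $j$, where $L_1=2$ and $L_2=\sqrt{10}$. For $t\in(0,2)$, define the price function
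\[
p_t(q):=\min\Big\{2,\ \min_{j:\,z_j>q}\Big(s_j+\frac{t^2}{z_j-q}\Big)\Big\}.
\]
Let $x_{ij}$ be the point on the segment from $y_j$ to $\hat y_i$ with $L(y_j,x_{ij})=t$.

Type $y_j$ gains nothing by buying, and gains at most $t^2$ by selling. Type $\hat y_i$ gains nothing by selling, since $p_t<1$ for $q\le-1$. Any quote $x$ on the graph with price below $2$ has $L(y_j,x)=t$ for some $j$. So by \eqref{E:rev}, type $\hat y_i$ gains at most $(L_i-t)^2$ by buying. Both bounds are attained at $x_{ij}$. This point is on the graph: by definition $p_t(q_{ij})\le p_{ij}$, and strict inequality would violate the bound for $\hat y_i$.

Send mass $n_{ij}$ of type $\hat y_i$ and mass $k_{ij}n_{ij}$ of type $y_j$ to $x_{ij}$. Condition \eqref{E:foc} holds if
\[
k_{ij}=\frac{L_i-t}t\,\exp\big(bz_j(\hat s_i-s_j)-btL_i\big).
\]
Here $k_{11}k_{22}/(k_{12}k_{21})=e^{3b}\ne1$. So the linear map from $(n_{ij})$ to the four type masses is invertible, and it depends continuously on $t$. Define the law by taking $t=1$ and equal $n_{ij}$, normalized to total mass one. For every $t$ near $1$, the same law arises from some positive $(n_{ij})$. Each such $t$ gives an equilibrium in which $y_1$ earns $t^2$.
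\end{proof}

\subsection{Proofs from Section \ref{S:value}}

\begin{proof}[Proof of Corollary \ref{C:normal}]
The first claim follows from Theorem \ref{T:normal} and \citet[Theorem 3.2]{AR}. For the second, $\psi=(s-Mz)^2/4(M+h)$, so
\[
e^{2aV}=1+\frac{a(A+M^2N)}{2(M+h)} .
\]
With no signal the same formula holds with $A=0$, $M=b$ and $h=a/2$, and the fraction is less than $abN/2$. With perfect information, $h=0$ and $M>b$, and the fraction exceeds $abN/2$.
\end{proof}

The main estimate behind Theorem \ref{T:value} needs neither independence nor log-concavity.

\begin{lemma}\label{L:loss}
Let Assumption \ref{As:B} hold, and let $\psi_b$ be the equilibrium payoff. Along any sequence $b\to\infty$, for almost every type,
\[
\liminf\sqrt b\,(\Phi-\psi_b)\ge2\sqrt{2\Phi}.
\]
\end{lemma}

\begin{proof}
By reflection it is enough to treat $z>0$. Fix $\bar s$ such that, for each $b$ in the sequence, $(z,\bar s)$ is regular for almost every $z$. Almost every $\bar s$ qualifies. Put
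\[
\eps=b^{-1/2},\quad Y=1-\bar s,\quad z=e^\tau,\quad\omega=\sqrt{zY},\quad\gamma(\tau):=\frac{\omega-\sqrt{\psi_b(z,\bar s)}}\eps .
\]
Since $\Phi=\omega^2$, it suffices to prove $\liminf\gamma(\tau_0)\ge\sqrt2$ for every $\tau_0$. Suppose instead that $\gamma(\tau_0)\le\gamma_0$ along a subsequence, where $0<\gamma_0<\sqrt2$.

\emph{A point where $\gamma$ is almost flat.} Fix $\delta\in(0,1)$. The constants in $O(\cdot)$ may depend on $\delta$, $\tau_0$ and $\bar s$. Minimize $\gamma+\delta(\tau-\tau_0)^2$ over $|\tau-\tau_0|\le2/\sqrt\delta$. Lemma \ref{L:bounds}(iii) gives $\gamma\ge-O(\eps)$ on this interval, so the minimizer is interior for large $b$. At the minimizer $\gamma\le\gamma_0$, and hence $\psi_b=zY+O(\eps)$. A buyer with $z>0$ earns at most $\psi_b(0,\bar s)=O(\eps^2)$, so this type and its neighbors are sellers. By Lemma \ref{L:bounds}(ii), the regular ones have $q>0$.

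Since $\psi_b(\cdot,\bar s)$ is convex, $\gamma$ is semiconcave near the minimizer. So $\dot\gamma$ exists and is continuous at the minimizer, with $|\dot\gamma|\le4\sqrt\delta$. We cannot have $\ddot\gamma<-3\delta$ almost everywhere nearby, for then the minimized function would be strictly concave there. We may therefore choose a regular seller nearby with $q>0$ and
\begin{equation}\label{E:flat}
-O(\eps)\le\gamma\le\gamma_0+\eps,\qquad|\dot\gamma|\le5\sqrt\delta,\qquad\ddot\gamma\ge-3\delta .
\end{equation}

\emph{Her quote.} From $\partial_z\psi_b=p-\bar s$ and $\psi_b=(z-q)(p-\bar s)$ we obtain
\[
p-\bar s=\frac{(\omega-\eps\gamma)(\omega-2\eps\dot\gamma)}z,\qquad q=\frac{\eps z(\gamma-2\dot\gamma)}{\omega-2\eps\dot\gamma},\qquad\beta=\frac{z^2}{(\omega-2\eps\dot\gamma)^2}.
\]
Hence $q$ and $1-p$ are $O(\eps)$, the slope $\beta$ is bounded, and
\begin{equation}\label{E:upper}
bq(1-p)=\gamma^2-4\dot\gamma^2+O(\eps)\le\gamma_0^2+O(\eps).
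\end{equation}
Differentiating $\beta$ and using \eqref{E:flat},
\[
Y\partial_z\beta=\frac{\omega^2(\omega-4\eps\dot\gamma+4\eps\ddot\gamma)}{(\omega-2\eps\dot\gamma)^3}\ge1-\frac{22\sqrt\delta\,\eps}\omega-O(\eps^2).
\]
In the variable $t=1-s$, the function $J$ is therefore a positive multiple of $t+j$, where $j=1/\partial_z\beta-Y$. For large $b$,
\[
j\le\bar j:=23\sqrt\delta\,\eps Y/\omega,\qquad bq\bar j\le300\sqrt\delta .
\]

\emph{The uninformed trader's condition.} Put $\varphi(t)=f(\ell(1-t),1-t)$, where $\ell(1-t)=q+\beta(t-(1-p))$. The ray contains all $t\in(1-p,Y]$. So $\cK=0$ implies
\[
\int_0^Y\big(t-(1-p)\big)(t+j)^+e^{-bqt}\varphi(t)\,dt\le0 ,
\]
since we have dropped a nonnegative part and added a nonpositive one. By (LR), $1-p$ is at least the mean of the weight $(t+\bar j)e^{-bqt}\varphi(t)$ on $(0,Y)$.

The function $\varphi$ is bounded above and below by positive constants independent of $b$. Since $1-p\to0$, it follows that $bq\to\infty$. Also $\varphi(t/bq)\to f(0,1)$ for each $t$. Along a subsequence, $bq\bar j\to\eta\in[0,300\sqrt\delta]$. Dominated convergence gives
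\[
\liminf bq(1-p)\ge\frac{\int_0^\infty t(t+\eta)e^{-t}dt}{\int_0^\infty(t+\eta)e^{-t}dt}=\frac{2+\eta}{1+\eta}\ge2-300\sqrt\delta .
\]
For small $\delta$ this contradicts \eqref{E:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:value}]
Assumption \ref{As:B} holds, so $V$ is well defined by Theorem \ref{T:bounded}. Put
\[
V_\infty:=-\frac1a\log\E[e^{-a\Phi}],\qquad B:=\tE\Big[\sqrt{\tE[\Phi\,|\,Z]}\Big],\qquad\eps=b^{-1/2}.
\]

\emph{Perfect information.} By Jensen's inequality,
\[
V_\infty-V=\frac1a\log\tE\big[e^{a(\Phi-\psi_b)}\big]\ge\tE[\Phi-\psi_b].
\]
Lemma \ref{L:bounds}(iii) allows us to apply Fatou's lemma, and Lemma \ref{L:loss} gives
\[
\liminf\sqrt b\,(V_\infty-V)\ge2\sqrt2\;\tE\big[\sqrt\Phi\big].
\]
Under the tilted measure, given $Z\neq0$, the variable $\Phi$ has a log-concave density. We use a moment inequality of \cite{BMP}, whose short proof we recall. Let $\bar F$ be the conditional survival function of $\Phi$, and let $\nu$ be its conditional mean. The function $\log\bar F(t)+t/\nu$ is concave and vanishes at $0$. So $\bar F(t)-e^{-t/\nu}$ is first nonnegative and then nonpositive, and its integral is zero. Integrating against the decreasing function $1/(2\sqrt t)$ gives $\tE[\sqrt\Phi\,|\,Z]\ge\frac12\sqrt{\pi\nu}$. Hence
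\begin{equation}\label{E:inf}
\liminf\sqrt b\,(V_\infty-V)\ge\sqrt{2\pi}\,B .
\end{equation}

\emph{No information.} We describe a strategy for $z>0$, and use the reflected one for $z<0$. Let $\bar Y(z)=\tE[1-X\,|\,Z=z]$, and let the insider choose $q=\eps\sqrt{z/\bar Y}$. Write $D=1-p_{ns}(q)$. Her profit is
\[
(z-q)(1-X-D)\ge\Phi-\Delta,\qquad\Delta:=q(1-X)+zD .
\]
The density of $X$ is continuous and positive on $[0,1]$. So $bqD$ is bounded and tends to $1$ as $bq\to\infty$, and $1/\bar Y\le C(1+z)$. It follows that $0\le\Delta\le C\eps(1+|Z|)$ and, for $z>0$,
\[
\Delta/\eps\to(1-X)\sqrt{z/\bar Y}+\sqrt{z\bar Y}.
\]
Under $\tE$, the conditional expectation of this limit given $Z=z$ is $2\sqrt{z\bar Y}=2\sqrt{\tE[\Phi\,|\,Z=z]}$. As $|Z|$ has a finite exponential moment, dominated convergence gives
\begin{equation}\label{E:ns}
V_\infty-V_{ns}\le\frac1a\log\tE\big[e^{a\Delta}\big]=(2B+o(1))\,\eps .
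\end{equation}
The theorem follows from \eqref{E:inf} and \eqref{E:ns}.
\end{proof}

\end{document}
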